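# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE TRUST-FUNNEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the convergence theorem of Gould, Robinson and Toint for the trust-funnel method in equality constrained optimization. Unless the method reaches or approaches infeasible stationarity, the constraint violation and the projected gradient tend to zero along the complete sequence of iterates. The hypotheses are no stronger than those used in the original proof: bounded derivatives and model Hessians, an objective bounded below, a positive threshold for tangential steps, and uniform regularity of the constraints at nearly feasible iterates (uniform full row rank suffices). The proof rests on the fact that the constraints' trust-region radius never falls below a multiple of the square root of the funnel's width. An example shows that one regularity inequality, which the original proof uses without listing it, cannot be omitted.

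**Keywords:** equality constrained optimization, trust funnel, trust-region methods, global convergence.

## Context

The trust-funnel method is due to Gould and Toint (2010). After an error was found in its analysis, Gould, Robinson and Toint (2011), hereafter GRT, amended the algorithm and gave a new proof. Their main result, Theorem 3.30, comes after thirty-two lemmas and an intermediate theorem. We obtain it from five lemmas, invoking no result of GRT and none from trust-region theory.

One hypothesis needs care. GRT assume a lower bound on the smallest *positive* singular value of the constraint Jacobian at nearly feasible iterates, but their proof uses it as though the Jacobian had full row rank. Our assumption A3 covers that case and also permits some rank deficiency. With only the literal bound on positive singular values the theorem is false, as we show in Section 3.5.

## 1 Introduction

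The problem of interest is

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ twice continuously differentiable. We write $J(x)$ for the Jacobian of $c$, and call $x$ *first-order critical* if $c(x)=0$ and $\nabla f(x)+J(x)^Ty=0$ for some $y$. The trust-funnel method keeps its iterates in a region $\|c(x)\|\le h_k$ of non-increasing width $h_k$. Its $f$-iterations try to reduce the objective within this region, and its $c$-iterations try to reduce the violation and narrow the region.

The idea has been developed in several directions. Curtis, Gould, Robinson and Toint (2017) treat inequalities by an interior-point technique, and Curtis, Robinson and Samadi (2018) bound the complexity of a two-phase variant. Kiessling, Leyffer and Vanaret (2024) analyze a funnel SQP method with a restoration phase, following the filter theory of Fletcher, Leyffer and Toint (2002). Bellavia, Gratton, Morini and Toint (2026) use a Lyapunov function to study an objective-function-free method with exactly tangential steps. Each of these papers concerns a different algorithm, and we know of no proof of the theorem of GRT other than their own.

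Our simplification comes from the bound

$$\Delta_k^c\ge\kappa_{\rm h}\sqrt{h_k}\quad\text{for all }k$$

on the radius of the constraints' trust region, valid under the assumptions of Section 3.1. When the radius is a small multiple of $\sqrt{h_k}$, the trial point cannot leave the funnel. A $c$-iteration whose trial point is in the funnel has a step of size $O(\|c(x_k)\|)$, and for a small radius such a step is accepted. The radius therefore stops decreasing. Since $\sqrt{h_k}$ is much larger than $h_k$ in a narrow funnel, the normal step then becomes negligible, and the rest of the analysis is close to the unconstrained one.

Several ingredients are borrowed. Comparing the squared radius with the permitted infeasibility is a device of Fletcher et al. (2002). GRT derive a bound of order $h_k^{5/6}$ inside a proof by contradiction, assuming that their optimality measure stays away from zero (their Lemmas 3.20 and 3.21). We also reuse, and prove again, the observations behind their Lemmas 2.2, 2.3, 3.4, 3.28 and 3.29 and the end of their Lemma 3.21. The passage from a limit inferior to a limit adapts the argument of Thomas (1975); see also Section 6.4 of Conn, Gould and Toint (2000). Our contribution is to prove the stronger radius bound first, with no reference to optimality, and to deduce the theorem directly from it.

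Section 2 states the algorithm, Section 3 contains the proof and the example, and Section 4 concludes.

## 2 The trust-funnel algorithm

### 2.1 The normal and tangential steps

Norms are Euclidean, and $A^+$ is the Moore–Penrose inverse of $A$. Let $\theta(x)=\frac12\|c(x)\|^2$. We write $f_k$, $g_k$, $c_k$, $J_k$ and $\theta_k$ for the values of $f$, $\nabla f$, $c$, $J$ and $\theta$ at $x_k$, and $P_k=I-J_k^T(J_k^T)^+$ for the orthogonal projection onto the nullspace of $J_k$. The method maintains two radii $\Delta_k^c$ and $\Delta_k^f$ and an infeasibility limit $\theta_k^{\max}$. We set

$$\Delta_k=\min[\Delta_k^c,\Delta_k^f],\qquad h_k=\sqrt{2\theta_k^{\max}},\qquad d_k=\min[\|c_k\|,\Delta_k^c].$$

The parameters satisfy $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, $\kappa_{\rm n}\ge1$ and $\kappa_{\mathcal{CS}}>1$. All other parameters $\kappa$ of the algorithm lie in $(0,1)$. We are also given continuous functions $\omega_n,\omega_t,\omega_y:\mathbb R_+\to\mathbb R_+$ that vanish at zero, with $\omega_t$ non-decreasing and

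$$\omega_t(\omega_n(z))\le\kappa_\omega z\quad\text{for all }z\ge0. \tag{2.1}$$

The *normal step* $n_k$ satisfies

$$\|n_k\|\le\min[\Delta_k^c,\kappa_{\rm n}\|c_k\|] \tag{2.2}$$

and, unless it is skipped,

$$\delta_k^{c,n}\stackrel{\rm def}{=}\theta_k-\tfrac12\|c_k+J_kn_k\|^2\ge\kappa_{\rm nC}\|J_k^Tc_k\|\min\left[\frac{\|J_k^Tc_k\|}{1+\|J_k\|^2},\Delta_k^c\right]. \tag{2.3}$$

Skipping it means taking $n_k=0$, so that $\delta_k^{c,n}=0$. This is allowed only if $k>0$ and

$$\|c_k\|\le\omega_n(\pi_{k-1})\quad\text{and}\quad\theta_k\le\kappa_{\theta\theta}\theta_k^{\max}, \tag{2.4}$$

where $\pi_{k-1}$ is the optimality measure defined below.

A *tangential step* is considered only at iterations in

$$\mathcal T=\{k\mid\|n_k\|\le\kappa_{\rm B}\Delta_k\}. \tag{2.5}$$

For $k\in\mathcal T$, a symmetric matrix $G_k$ defines the model $m_k(s)=f_k+\langle g_k,s\rangle+\frac12\langle s,G_ks\rangle$, whose gradient at $n_k$ is $g_k^{\rm N}=g_k+G_kn_k$. Multipliers $y_k$ are chosen such that, with $r_k=g_k^{\rm N}+J_k^Ty_k$,

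$$\|y_k+(J_k^T)^+g_k^{\rm N}\|\le\omega_y(\|c_k\|)\quad\text{and}\quad\pi_k\stackrel{\rm def}{=}\frac{\langle g_k^{\rm N},r_k\rangle}{\|r_k\|}\ge0. \tag{2.6}$$

Here $\pi_k=0$ if $r_k=0$. For $k\notin\mathcal T$, $\pi_k$ may be given any non-negative value. If $k\in\mathcal T$ and

$$\pi_k>\omega_t(\|c_k\|), \tag{2.7}$$

a tangential step $t_k$ is computed. Otherwise $t_k=0$. The complete step is $s_k=n_k+t_k$, and we define

$$\ell_k=\|c_k+J_ks_k\|,\qquad\delta_k^c=\theta_k-\tfrac12\ell_k^2,$$

$$\delta_k^{f,n}=m_k(0)-m_k(n_k),\qquad\delta_k^{f,t}=m_k(n_k)-m_k(s_k),\qquad\delta_k^f=\delta_k^{f,n}+\delta_k^{f,t}.$$

A computed tangential step must satisfy

$$\|s_k\|\le\Delta_k\quad\text{and}\quad\delta_k^{f,t}\ge\kappa_{\rm tC}\pi_k\min\left[\frac{\pi_k}{1+\|G_k\|},\Delta_k\right], \tag{2.8}$$

and is therefore nonzero. It must also satisfy either

$$\delta_k^c\ge\kappa_{\rm cn}\delta_k^{c,n}, \tag{2.9}$$

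or both

$$\delta_k^f\ge\kappa_\delta\delta_k^{f,t} \tag{2.10}$$

and

$$\tfrac12\ell_k^2\le\kappa_{\rm tt}\theta_k^{\max}. \tag{2.11}$$

If (2.10) fails and $\|t_k\|>\kappa_{\mathcal{CS}}\|n_k\|$, the tangential step is *discarded*: $t_k$ is reset to zero, and $s_k$ and the quantities depending on it are reset accordingly.

Observe that (2.9) is automatic when $t_k=0$. At every iteration, then, at least one of (2.9) and (2.11) holds, and $\|s_k\|\le\Delta_k^c$.

### 2.2 Iteration types and the complete algorithm

The trial point $x_k^+=x_k+s_k$ is *in the funnel* if

$$\|c(x_k^+)\|\le h_k. \tag{2.12}$$

Iteration $k$ is a *$y$-iteration* if $n_k=t_k=0$. It is an *$f$-iteration* if $t_k\ne0$ and both (2.10) and (2.12) hold. In all other cases it is a *$c$-iteration*.

> **Algorithm 2.1: Trust funnel**
>
> **Step 0: Initialization.** Choose $x_0$, $\Delta_0^c>0$, $\Delta_0^f>0$ and $\theta_0^{\max}>\theta_0$. Set $k=0$.
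>
> **Step 1: Infeasible stationarity.** Stop if $J_k^Tc_k=0$ and $c_k\ne0$.
>
> **Step 2: Step computation.** Obtain $n_k$ and $t_k$ as in Section 2.1.
>
> **Step 3: $f$-iteration.** At an $f$-iteration, let $\rho_k=(f_k-f(x_k^+))/\delta_k^f$ and choose
> $$\Delta_{k+1}^f\in\begin{cases}[\Delta_k^f,\infty)&\text{if }\rho_k\ge\eta_2,\\ [\gamma_2\Delta_k^f,\Delta_k^f]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k^f,\gamma_2\Delta_k^f]&\text{if }\rho_k<\eta_1.\end{cases}$$
> If $\rho_k\ge\eta_1$, the iteration is *successful*: set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}^c\ge\Delta_k^c$.
>
> **Step 4: $c$-iteration.** A $c$-iteration is *successful* if (2.9) holds and
> $$\theta_k-\theta(x_k^+)\ge\eta_1\delta_k^c. \tag{2.13}$$
> In that case set $x_{k+1}=x_k^+$, choose $\Delta_{k+1}^c\ge\Delta_k^c$ and set
> $$\theta_{k+1}^{\max}=\max\big[\kappa_{\rm tx1}\theta_k^{\max},\ \theta_k-(1-\kappa_{\rm tx2})(\theta_k-\theta_{k+1})\big]. \tag{2.14}$$
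> At an unsuccessful $c$-iteration, choose $\Delta_{k+1}^c\in[\gamma_1\Delta_k^c,\gamma_2\Delta_k^c]$.
>
> **Step 5: Loop.** Carry over whichever of $x_k$, $\Delta_k^c$, $\Delta_k^f$ and $\theta_k^{\max}$ have not been updated, increase $k$ by one and return to Step 1.

We denote the sets of $f$-iterations, $c$-iterations and successful iterations by $\mathcal F$, $\mathcal C$ and $\mathcal S\subseteq\mathcal F\cup\mathcal C$. Note that $\mathcal F\subseteq\mathcal T$, and that (2.7) and (2.8) hold for $k\in\mathcal F$.

Every run of the algorithm of GRT is a run of Algorithm 2.1. Our (2.10) is GRT (2.23), or equivalently GRT (2.31). Their condition GRT (2.26) says that $\delta_k^c\ge(1-\kappa_{\rm tg})\delta_k^{c,n}$ for a constant $1-\kappa_{\rm tg}\ge\kappa_{\rm cn}$, and so implies (2.9). Their additional acceptance test $n_k\ne0$ at $c$-iterations follows from the other two, by Lemma 2.1 below. We have otherwise only omitted requirements that we do not need. These include GRT (2.15), GRT (2.24), and the rule that raises $\Delta_{k+1}^c$ to at least a fraction of $\|J_{k+1}^Tc_{k+1}\|$ after a successful iteration.

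We first record two direct consequences of the definitions.

**Lemma 2.1** *(i) For all $k$, $\|c_k\|\le h_k$ and $0<h_{k+1}\le h_k$. The trial point is in the funnel for every $k\in\mathcal S$.*

*(ii) If $k\in\mathcal C$ and the trial point is in the funnel, then $n_k\ne0$, (2.9) holds and $\|s_k\|\le\kappa_{\rm s}d_k$, where $\kappa_{\rm s}=(1+\kappa_{\mathcal{CS}})\kappa_{\rm n}$.*

**Proof.** Part (i) follows by induction. At a successful $f$-iteration, (2.12) holds and $h_{k+1}=h_k$. At a successful $c$-iteration, (2.9) and (2.13) give $\theta_{k+1}\le\theta_k\le\theta_k^{\max}$, and the second term in (2.14) lies between $\theta_{k+1}$ and $\theta_k$. No other iteration changes $x_k$ or $h_k$.

For (ii), suppose first that $t_k=0$. Then (2.9) holds, and $n_k\ne0$ because $k$ is not a $y$-iteration. If $t_k\ne0$, then (2.10) fails because $k\notin\mathcal F$. Hence (2.9) holds and, since $t_k$ was not discarded, $0<\|t_k\|\le\kappa_{\mathcal{CS}}\|n_k\|$. In both cases $\|s_k\|\le(1+\kappa_{\mathcal{CS}})\|n_k\|$, and (2.2) completes the proof. □

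## 3 Global convergence to first-order critical points

### 3.1 Assumptions and basic estimates

We make the following assumptions.

**A1.** There is a constant $\kappa_{\rm H}$ such that, for all $k$, all $i$ and all $\xi\in[x_k,x_k^+]$,

$$1+\max\big[\|g_k\|,\|G_k\|,\|J(\xi)\|,\|\nabla^2f(\xi)\|,\|\nabla^2c_i(\xi)\|\big]\le\kappa_{\rm H}.$$

**A2.** The sequence $\{f_k\}$ is bounded below.

**A3.** There are constants $\kappa_{\rm c},\kappa_{\rm J}>0$ such that, whenever $\|c_k\|\le\kappa_{\rm c}$,

- (a) every nonzero singular value of $J_k$ is at least $\kappa_{\rm J}$, and
- (b) $\|J_k^Tc_k\|\ge\kappa_{\rm J}\|c_k\|$.

**A4.** $\omega_t(z)>0$ for all $z>0$.

A1 and A2 follow from GRT (2.8), (2.9), (3.1) and (3.2). A4 follows from their hypothesis that $\omega_t$ is strictly increasing near zero, and A3(a) is GRT (3.13). Part (b) follows from (a) whenever $c_k$ is in the range of $J_k$, and in particular when $J_k$ has full row rank. GRT treat (b) as a consequence of (a) in the proofs of their Lemmas 3.14 and 3.28, and they invert $JJ^T$ in their Lemma 3.23. Thus A3 asks for no more than their proof uses.

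The method may stop in Step 1, or there may be an infinite set $\mathcal Z$ with

$$\lim_{k\in\mathcal Z}\|J_k^Tc_k\|=0\quad\text{and}\quad\liminf_{k\in\mathcal Z}\|c_k\|>0. \tag{3.1}$$

*From here through Lemma 3.4, we suppose that A1–A4 hold and that neither of these two events occurs.*

There is then a $\sigma\in(0,1)$ such that $\|J_k^Tc_k\|\ge\sigma\|c_k\|$ for all $k$. When $\|c_k\|\le\kappa_{\rm c}$, this is A3(b). Over the remaining indices, $\|J_k^Tc_k\|$ is positive and has no subsequence tending to zero, while $\|c_k\|\le h_0$.

Let $\beta=\kappa_{\rm cn}\kappa_{\rm nC}\sigma^2/\kappa_{\rm H}^2\in(0,1)$. *If the normal step is not skipped and (2.9) holds*, then

$$\delta_k^c\ge\beta\|c_k\|d_k\quad\text{and}\quad\ell_k\le\|c_k\|-\beta d_k. \tag{3.2}$$

The first inequality comes from (2.3) and (2.9). The second follows from the first because $\delta_k^c\le\|c_k\|(\|c_k\|-\ell_k)$. (If $c_k=0$, then $d_k=0$, and $\delta_k^c\ge0$ forces $\ell_k=0$.)

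Finally, Taylor's theorem, A1 and the bound $\|n_k\|\le\kappa_{\rm n}h_k\le\kappa_{\rm n}h_0$ provide a constant $L>0$ such that

$$\|c(x_k^+)\|\le\ell_k+L\|s_k\|^2\quad\text{for all }k, \tag{3.3}$$

$$|f_k-f(x_k^+)-\delta_k^f|\le L\Delta_k^2\ \text{ for }k\in\mathcal F,\qquad|\delta_k^{f,n}|\le Lh_k\ \text{ for }k\in\mathcal T. \tag{3.4}$$

(The model displayed in GRT (2.6) has another bounded matrix in place of $G_k$ in the term quadratic in $n_k$. This changes $\delta_k^{f,n}$ by $O(\|n_k\|^2)$, so (3.4) and all that follows hold for that model too.)

### 3.2 The radius and the width of the funnel

We begin with the central estimate.

**Lemma 3.1** *There is a constant $\kappa_{\rm h}>0$ such that*

$$\Delta_k^c\ge\kappa_{\rm h}\sqrt{h_k}\quad\textit{for all }k. \tag{3.5}$$

**Proof.** Let $\tau=\sqrt{\max[\kappa_{\rm tt},\kappa_{\theta\theta}]}<1$. Fix $a>0$ so small that $La^2\le\min[1-\tau,\beta\tau]$ and $L\kappa_{\rm s}a\sqrt{h_0}\le(1-\eta_1)\beta$. Consider an iteration with $\Delta_k^c\le a\sqrt{h_k}$. Since $\|s_k\|\le\Delta_k^c$,

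$$L\|s_k\|^2\le\min[1-\tau,\beta\tau]\,h_k\quad\text{and}\quad L\kappa_{\rm s}\|s_k\|\le(1-\eta_1)\beta. \tag{3.6}$$

We first show that the trial point is in the funnel. If $\ell_k\le\tau h_k$, this follows at once from (3.3) and (3.6). Otherwise (2.11) fails, so (2.9) holds and $\|c_k\|\ge\ell_k>\tau h_k$. Then (2.4) fails, the normal step is not skipped, and (3.2) applies. By (3.6),

$$L\|s_k\|^2\le\beta\min[\tau h_k,\|s_k\|]\le\beta d_k,$$

and hence $\|c(x_k^+)\|\le\ell_k+\beta d_k\le\|c_k\|\le h_k$.

Now suppose in addition that $k\in\mathcal C$. By Lemma 2.1(ii), both (2.9) and (3.2) hold, and $\|s_k\|\le\kappa_{\rm s}d_k$. Using (3.6) again,

$$L\|s_k\|^2\le(1-\eta_1)\beta d_k\le(1-\eta_1)(\|c_k\|-\ell_k).$$

Thus (3.3) gives $\|c(x_k^+)\|\le\eta_1\ell_k+(1-\eta_1)\|c_k\|$. By convexity of the square,

$$\theta(x_k^+)\le\tfrac12\eta_1\ell_k^2+(1-\eta_1)\theta_k=\theta_k-\eta_1\delta_k^c,$$

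and the iteration is successful.

Only unsuccessful $c$-iterations reduce $\Delta_k^c$, so $\Delta_{k+1}^c\ge\min[\Delta_k^c,\gamma_1a\sqrt{h_k}]$ for every $k$. As $h_k$ is non-increasing, (3.5) follows by induction with $\kappa_{\rm h}=\min[\Delta_0^c/\sqrt{h_0},\gamma_1a]$. □

This bound makes the funnel shrink geometrically at successful $c$-iterations, which limits how far the iterates can travel.

**Lemma 3.2** *There is a $q\in(0,1)$ such that $h_{k+1}\le qh_k$ for all $k\in\mathcal C\cap\mathcal S$. Moreover, for every $\epsilon>0$,*

$$\sum_{k\in\mathcal C\cap\mathcal S}\|s_k\|<\infty\quad\textit{and}\quad\sum_{k\in\mathcal F\cap\mathcal S,\ \pi_k\ge\epsilon}\Delta_k<\infty. \tag{3.7}$$

**Proof.** Since $\|c_k\|\le\sqrt{h_0h_k}$, (3.5) gives $d_k\ge\nu\|c_k\|$ with $\nu=\min[1,\kappa_{\rm h}/\sqrt{h_0}]$. For $k\in\mathcal C\cap\mathcal S$, Lemma 2.1 shows that (3.2) applies, and (2.13) yields $\theta_k-\theta_{k+1}\ge\eta_1\beta\nu\theta_k$. The first claim now follows from (2.14) and $\theta_k\le\theta_k^{\max}$, with

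$$q^2=\max[\kappa_{\rm tx1},\,1-(1-\kappa_{\rm tx2})\eta_1\beta\nu].$$

At these iterations $\|s_k\|\le\kappa_{\rm s}h_k$, so the first sum in (3.7) is dominated by a geometric series.

By A1, $|f_{k+1}-f_k|\le\kappa_{\rm H}(\|s_k\|+\|s_k\|^2)$. The changes in $f$ over $\mathcal C\cap\mathcal S$ are therefore absolutely summable. The only other changes occur for $k\in\mathcal F\cap\mathcal S$, where (2.8) and (2.10) give

$$f_k-f_{k+1}\ge\eta_1\kappa_\delta\kappa_{\rm tC}\,\pi_k\min[\pi_k/\kappa_{\rm H},\Delta_k]>0.$$

By A2, these decreases have a finite sum. Hence $\min[\epsilon/\kappa_{\rm H},\Delta_k]$ is summable over the indices of the second sum in (3.7). This minimum must then equal $\Delta_k$ for all but finitely many of them. □

### 3.3 A "limit inferior" result

We next show that the algorithm's own measures of feasibility and optimality become small together.

**Lemma 3.3** *There is an infinite set $\mathcal K\subseteq\mathcal T$ along which $\|c_k\|+\pi_k\to0$.*

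**Proof.** If not, there is an $\epsilon_0>0$ such that

$$\|c_k\|+\pi_k\ge2\epsilon_0\quad\text{for all large }k\in\mathcal T. \tag{3.8}$$

By (2.7) and A4, $\pi_k\ge\epsilon\stackrel{\rm def}{=}\min[\epsilon_0,\omega_t(\epsilon_0)]>0$ for all large $k\in\mathcal F$. For such $k$, (3.4), (2.8) and (2.10) give

$$|\rho_k-1|\le\frac{L\Delta_k^2}{\kappa_\delta\kappa_{\rm tC}\,\epsilon\min[\epsilon/\kappa_{\rm H},\Delta_k]}.$$

So $\rho_k\ge\eta_2$ whenever $\Delta_k$ is below some fixed $\bar\Delta>0$. As $\Delta_k\le\Delta_k^f$, we obtain $\Delta_{k+1}^f\ge\min[\Delta_k^f,\gamma_1\bar\Delta]$ for all large $k$, and $\Delta_k^f$ is bounded away from zero. Together with (3.5) and $h_k\le h_0$, this gives a $b>0$ such that

$$\Delta_k\ge b\sqrt{h_k}\quad\text{for all }k. \tag{3.9}$$

We now rule out each kind of iteration in turn.

*Successful $c$-iterations.* Suppose there are infinitely many. Then $h_k\to0$ by Lemma 3.2, so $c_k\to0$, and $h_k/\Delta_k\to0$ by (3.9). Since $\|n_k\|\le\kappa_{\rm n}h_k$, every large $k$ belongs to $\mathcal T$, and (3.8) then gives $\pi_k\ge\epsilon>\omega_t(\|c_k\|)$ for large $k$. A tangential step is therefore computed, and it satisfies

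$$\frac{|\delta_k^{f,n}|}{\delta_k^{f,t}}\le\frac{Lh_k}{\kappa_{\rm tC}\,\epsilon\min[\epsilon/\kappa_{\rm H},\Delta_k]}\longrightarrow0.$$

For large $k$ this step satisfies (2.10) and is not discarded. Every late iteration whose trial point is in the funnel is thus an $f$-iteration. By Lemma 2.1(i), no late iteration is in $\mathcal C\cap\mathcal S$, a contradiction. Hence $\mathcal C\cap\mathcal S$ is finite.

*Other $f$- and $c$-iterations.* The width $h_k$ is now eventually constant, so (3.9) bounds both radii away from zero. By (3.7), $\mathcal F\cap\mathcal S$ is finite. Once there are no more successful iterations, neither radius increases, and each $f$- or $c$-iteration multiplies one of them by at most $\gamma_2$. Hence $\mathcal F\cup\mathcal C$ is finite.

*$y$-iterations.* Every large $k$ therefore has $n_k=t_k=0$, and belongs to $\mathcal T$. Either the normal step is skipped, or (2.3) forces $J_k^Tc_k=0$ and thus $c_k=0$. In both cases $\|c_k\|\le\omega_n(\pi_{k-1})$. Also (2.7) fails, because a computed tangential step would have $\delta_k^f=\delta_k^{f,t}$ and would not be discarded. By (2.1),

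$$\pi_k\le\omega_t(\|c_k\|)\le\omega_t(\omega_n(\pi_{k-1}))\le\kappa_\omega\pi_{k-1}.$$

So $\pi_k\to0$ and $\|c_k\|\le\omega_n(\pi_{k-1})\to0$, contradicting (3.8). □

### 3.4 Convergence of the complete sequence

To treat feasibility and optimality at once, we use the residual

$$\mu(x)=\|c(x)\|+\min_{\|y\|\le\kappa_{\rm H}/\kappa_{\rm J}}\|\nabla f(x)+J(x)^Ty\|,\qquad\mu_k=\mu(x_k). \tag{3.10}$$

Its zeros are first-order critical. Because the multipliers in (3.10) are bounded,

$$|\mu(x)-\mu(x')|\le\|c(x)-c(x')\|+\|\nabla f(x)-\nabla f(x')\|+\frac{\kappa_{\rm H}}{\kappa_{\rm J}}\|J(x)-J(x')\|,$$

whatever the rank of the Jacobian. Thus $\mu$ is continuous and, by A1, there is a constant $\kappa_\mu$ such that

$$|\mu_{k+1}-\mu_k|\le\kappa_\mu\|x_{k+1}-x_k\|\quad\text{for all }k. \tag{3.11}$$

**Lemma 3.4** *If $\|c_k\|+\pi_k\to0$ along an infinite set $\mathcal K\subseteq\mathcal T$, then $\mu_k\to0$ along $\mathcal K$.*

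**Proof.** All limits are along $\mathcal K$. By (2.2), (2.6) and A1,

$$g_k^{\rm N}-g_k=G_kn_k\to0\quad\text{and}\quad r_k-P_kg_k^{\rm N}=J_k^T\big(y_k+(J_k^T)^+g_k^{\rm N}\big)\to0.$$

Hence $r_k-P_kg_k\to0$. Since $g_k$ is bounded, so is $r_k$, and

$$\|P_kg_k\|^2=\langle g_k,P_kg_k\rangle=\langle g_k^{\rm N},r_k\rangle+o(1)=\pi_k\|r_k\|+o(1)\to0.$$

For large $k$, A3(a) shows that $y=-(J_k^T)^+g_k$ is admissible in (3.10). Therefore $\mu_k\le\|c_k\|+\|P_kg_k\|\to0$. □

We can now prove Theorem 3.30 of GRT.

**Theorem 3.5** *Suppose that A1–A4 hold. Then either Algorithm 2.1 stops at an infeasible stationary point, or (3.1) holds for some infinite set $\mathcal Z$, or*

$$\lim_{k\to\infty}\|c_k\|=0\quad\textit{and}\quad\lim_{k\to\infty}\|P_kg_k\|=0, \tag{3.12}$$

*and every limit point of $\{x_k\}$ is first-order critical.*

**Proof.** Exclude the first two alternatives, fix $\epsilon>0$, and let $\mathcal I=\{k\mid\mu_k\ge\epsilon\}$.

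The positive numbers $\pi_k$, $k\in\mathcal I\cap\mathcal F$, are bounded away from zero. Indeed, if they tended to zero along a subsequence, so would $\|c_k\|$, by (2.7), A4 and the monotonicity of $\omega_t$. Lemma 3.4 would then contradict the definition of $\mathcal I$. Since $\|s_k\|\le\Delta_k$ for $k\in\mathcal F$, (3.7) and (3.11) now give

$$\sum_{i\in\mathcal I}|\mu_{i+1}-\mu_i|\le\kappa_\mu\sum_{i\in\mathcal I\cap\mathcal S}\|s_i\|<\infty.$$

By Lemmas 3.3 and 3.4, infinitely many indices lie outside $\mathcal I$. Given $k$, let $j\ge k$ be the first of them. Then

$$\mu_k\le\mu_j+\sum_{i=k}^{j-1}|\mu_{i+1}-\mu_i|\le\epsilon+\sum_{i\in\mathcal I,\ i\ge k}|\mu_{i+1}-\mu_i|.$$

The last sum is the tail of a convergent series, so $\limsup_k\mu_k\le\epsilon$. As $\epsilon$ is arbitrary, $\mu_k\to0$.

Since $\|P_kg_k\|=\min_y\|g_k+J_k^Ty\|$, we have $\|c_k\|+\|P_kg_k\|\le\mu_k$, which proves (3.12). By continuity, $\mu$ vanishes at every limit point of $\{x_k\}$. □

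### 3.5 Comments

The proof is complete. We add three remarks on it and on its hypotheses.

**1.** GRT trace the error in the 2010 paper to steps that are long compared with their projection onto the range of $J_k^T$. They repair it by separating large tangential components from small ones, with a threshold that depends on a lower bound for $\pi_k$. Lemma 3.1 needs neither the projection nor this threshold, because it first places the trial point in the funnel. The algorithm's rule for discarding tangential steps then bounds the length of the step.

**2.** GRT use the enlargement of $\Delta_{k+1}^c$ to a fraction of $\|J_{k+1}^Tc_{k+1}\|$ to obtain convergence of the complete sequence (see their ninth comment). Theorem 3.5 holds without this rule. It also needs only positivity of $\omega_t$, in place of strict monotonicity near zero.

**3.** Assumption A3(b) cannot be removed, even for the algorithm exactly as GRT state it. Let $\psi:[0,1]\to[0,1]$ be smooth and non-decreasing, equal to $0$ near $0$ and to $1$ near $1$. Define $\phi(u)=2$ for $u\le0$ and, for integers $j\ge0$ and $0\le i<2^j$,

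$$\phi\big(j+(i+z)2^{-j}\big)=2^{1-j}-(i+\psi(z))\,4^{-j}\qquad(0\le z\le1).$$

Then $\phi$ is smooth, $\phi'$ and $\phi''$ are bounded, and $2^{-j}\le\phi\le2^{1-j}$ on $[j,j+1]$. Also $\phi'$ vanishes at the grid points $j+i2^{-j}$. For $x=(u,w)$, take

$$f(x)=\sqrt{1+u^2},\qquad c(x)=(w,\phi(u)).$$

A1 and A2 hold, with $G_k=0$. When $u_k$ is a grid point, $J_k$ has singular values $1$ and $0$, so A3(a) holds, and $J_k^Tc_k=(0,w_k)$.

Let $\kappa_{\rm B}=\kappa_{\rm nC}=\gamma_1=\gamma_2=\frac12$, and start from $x_0=(0,1)$ with $\Delta_0^c=2$. The other parameters and the functions $\omega$ are arbitrary. The run proceeds in stages. Stage $j$ starts with $u=j$, $0<w\le2^{-j}$ and $\Delta^c=2^{1-j}$. It consists of $2^j$ forward steps $n_k=(2^{-j},-w_k/2)$, followed by one backward trial step $n_k=(-2^{-j},-w_k/2)$.

Each of these steps satisfies (2.2). It satisfies (2.3) because $\delta_k^{c,n}=\frac38w_k^2$. Since $\|n_k\|>2^{-j}\ge\kappa_{\rm B}\Delta_k$, we have $t_k=0$ and $k\in\mathcal C$. A forward step decreases $\phi$, so it reduces $\theta$ by more than $\delta_k^c$ and is accepted. The radius may be left unchanged, also under the rule of GRT, because $w_{k+1}<\Delta_k^c$.

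At the backward step, $u_k=j+1$ and $w$ has been halved $2^{j+1}-1\ge2j+1$ times, so that $w_k\le2^{-(j+1)}$ and $w_k^2\le8^{-j}$. This step raises $\phi^2$ by more than $2\cdot8^{-j}$ and therefore increases $\theta$. It is rejected, the radius is halved, and stage $j+1$ begins.

The algorithm never stops, and $c_k\to0$, so (3.1) does not occur. Yet $u_k\to\infty$, and $\|P_kg_k\|=u_k/\sqrt{1+u_k^2}\to1$.

## 4 Conclusion and perspectives

Under A1–A4, the first-order convergence of the trust-funnel method follows from one lower bound on the constraints' trust-region radius, combined with familiar trust-region arguments. The proof retains inexact and skipped steps, the two trust regions, possibly unbounded iterates and convergence of the residuals along the complete sequence.

The estimates in Lemmas 3.1 and 3.2 hold from the first iteration, so they may be a useful starting point for a worst-case complexity analysis. It would also be of interest to know whether a similar bound shortens the theory for inequality constraints. We have not pursued either question.
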